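\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\operatorname{Rad}}

\begin{document}

\title{\bf The Price of Outcome-Free Weighting in Causal Meta-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting methods for integrating observational studies compute one set of weights without the outcomes and reuse it for every estimand. We determine how much accuracy this can cost, relative to the best estimator tailored to one estimand. The propensity score model is any class of functions uniformly bounded away from zero. The covariate and outcome distributions are unrestricted. The estimands are means of bounded features in a prescribed, smoothly tilted pseudo-population, such as FLEXOR with fixed study and group proportions.

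If tailored estimators attain the rate $N^{-\alpha}$, then plug-in weights attain $N^{-\alpha/(1+2\alpha)}$ up to logarithms. For each $\alpha\in(0,1/2]$ there is a model in which no outcome-free weights do better, whichever pseudo-population they target. At a single sample size, a tailored minimax risk $R$ guarantees a weighting risk of order at most $R^{1/3}\log N$. With four or more study-group combinations, the exponent $1/3$ cannot be improved, although double robustness suggests $1/2$. In that setting, no such guarantee survives if both analyses may choose their pseudo-population: along a sequence of models, tailored estimators converge at a polynomial rate while no outcome-free weights are uniformly consistent.
\end{abstract}

\noindent\textbf{KEYWORDS}: FLEXOR; Minimax risk; Outcome-free design; Pseudo-population; Weighting.

\section{Introduction}

A multi-site cancer study rarely has a single estimand. Investigators who compare two disease subtypes may begin with mean gene expression, continue with percentiles and correlations, and add other features after seeing the results. For such studies, \citet{GL} proposed a family of covariate-balanced pseudo-populations, including the FLEXOR pseudo-population that maximizes the effective sample size. Their weights are computed once, from the covariates and the study and group memberships, and then serve all planned and unplanned estimands. Their theory assumes that the multiple propensity score (MPS) is known or follows a multinomial logistic model. They leave machine-learned scores and outcome modeling for future work.

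More broadly, separating design from outcome analysis is a basic principle of observational research \citep{Rubin}. Its main rival uses the outcomes to correct the bias of each estimand separately \citep{CCD,RLTV}. The usual correction replaces a first-order error in the propensity score by a second-order error. This suggests that outcome-free weighting may incur the square root of the error of a tailored analysis. Is that the true price? A better choice of weights might avoid it, and a better use of the outcomes might increase it.

Several results address particular models. Estimated weights are efficient under suitable conditions when the score is fitted by series \citep{HIR}, the highly adaptive lasso \citep{EHL}, or neural networks \citep{CLMZ}. Conditionally on covariates and treatments, weighting estimators are nearly minimax over convex outcome models \citep{AK}. With unrestricted outcome regressions, \citet{RR} showed that some knowledge of the propensity score is indispensable. \citet{WS} used the outcomes to obtain root-$N$ estimation under a sparse logistic score. For many discrete strata, \citet{ZBHK} proved a minimax lower bound, and \citet{TS} report a matching upper bound.

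These results leave three questions open. \textit{First}, what does the existence of an accurate tailored estimator imply about weighting in an arbitrary model? \textit{Second}, is the loss a defect of plug-in weights, or is it shared by all outcome-free methods, including calibration, matching, undersmoothing and negative weights? \textit{Lastly}, can it be avoided by changing the pseudo-population?

We answer these questions for bounded outcome features under strict positivity, with unrestricted covariate and outcome distributions. Let $R_N$ be the minimax risk for a planned estimand in a prescribed, smoothly tilted pseudo-population. Let $A_N$ be the same risk for outcome-free weights. For every MPS model,
\[
R_n\lesssim n^{-\alpha}\ \text{for all } n
\quad\Longrightarrow\quad
A_N\lesssim N^{-\alpha/(1+2\alpha)}\log^2N,
\]
and, without any assumption on rates,
\[
A_N\lesssim R_N^{1/3}\log N .
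\]
One plug-in procedure attains both bounds. The first exponent is sharp for every $\alpha\in(0,1/2]$. The second is sharp whenever there are at least four study-group combinations, and hence in every meta-analysis of two or more studies. Both lower bounds cover all outcome-free weights and all pseudo-populations. The second construction, in which the model changes with $N$, gives one more conclusion. When the pseudo-population is free, a tailored analysis can be uniformly consistent although no outcome-free weighting is.

Section~\ref{S:upper} introduces the framework and states the two guarantees. Section~\ref{S:lower} shows that their exponents cannot be improved. Section~\ref{S:conc} discusses what remains open. All proofs are in the Supplementary Materials at the end of the paper.

\section{Outcome-Free Weighting of Multiple Studies and Groups}\label{S:upper}

\subsection{Notation and basic assumptions}

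There are $J\ge1$ studies and $K\ge2$ groups, with $J$ and $K$ fixed. Participant $i$ has covariates $X_i\in\X\subset\mathbb R^p$, a possibly multivariate outcome $Y_i$, and a \textit{cell} $C_i=(S_i,Z_i)$ recording the study and group. There are $M=JK$ cells. The $N$ participants are independent and identically distributed, and $F$ denotes their covariate distribution. The MPS is the vector $\delta(x)$ with entries $\delta_c(x)=P(C=c\mid X=x)$.

Fix $\kappa\in(0,1/M)$, and let $\Delta_\kappa$ be the set of probability vectors on the cells whose entries are all at least $\kappa$. An \textit{MPS model} is a nonempty set $\D$ of measurable maps $\X\to\Delta_\kappa$. For measurability only, we assume that a countable subset of $\D$ is dense in $\D$ on every finite set of points. We assume $\delta\in\D$ and leave $F$ arbitrary.

An estimand is specified by a feature $U=\Phi(Y)\in[-1,1]$. The conditional distribution of $U$ given $(X,C)=(x,c)$ is arbitrary, with mean $\mu_c(x)$. Fix positive study weights $\gamma_1,\ldots,\gamma_J$ summing to one. Fix a positive, twice continuously differentiable \textit{tilting function} $\eta$ on $(0,\infty)^M$. The estimands are
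\begin{equation}\label{target}
\lambda_z=\sum_{s=1}^J\gamma_s\int\mu_{sz}\,dQ,\qquad dQ\propto\eta\{\delta(x)\}\,dF(x),\qquad z=1,\ldots,K.
\end{equation}
Under the stable unit treatment value assumption and study-specific unconfoundedness, $\lambda_z$ is the pseudo-population mean of $\Phi$ at the potential outcome $Y^{(z)}$ \citep{GL}. The choice $\eta=1$ gives the combined pseudo-population, and $\eta(q)=(\sum_cq_c^{-1})^{-1}$ gives generalized overlap \citep{LL}. FLEXOR with fixed study weights and group proportions $\theta_z$ has $\eta(q)=(\sum_{s,z}\gamma_s^2\theta_z^2/q_{sz})^{-1}$.

We write $\rho_c(q)=\eta(q)/q_c$, let $e_c$ be the indicator vector of cell $c$, and let $\I$ denote an indicator function. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $J,K,\kappa,\gamma,\eta$ unless otherwise stated. In particular, they do not depend on $\D$ or $p$.

\subsection{Guarantees for every MPS model}

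\paragraph{Planned and outcome-free risks}
The \textit{planned risk} is
\begin{equation}\label{risk}
R_N=\inf_{\hat\lambda}\ \sup\ \max_z\ \E|\hat\lambda_z-\lambda_z|.
\end{equation}
The infimum is over all estimators based on $(X_i,C_i,U_i)_{i\le N}$. The supremum is over all $F$, all $\delta\in\D$, and all conditional distributions of $U$. The \textit{outcome-free risk} $A_N$ restricts the infimum to
\begin{equation}\label{weighted}
\hat\lambda_z=\sum_{i=1}^Nw_i\,\I(Z_i=z)\,U_i,
\end{equation}
where $w\in\mathbb R^N$ is any measurable function of the \textit{design data} $(X_i,C_i)_{i\le N}$. Independent randomization is allowed. The weights need not be positive or normalized. Clearly $R_N\le A_N$.

\paragraph{A two-step procedure for constructing the weights}
\begin{itemize}
\item \textbf{Step I}\quad For each $r\in\{1,1/2,1/4,\ldots\}$ with $r\ge1/N$, take a maximal set $\mathcal N_r\subset\D$ whose members are more than $r$ apart in the distance $\max_i\|\delta(X_i)-\tilde\delta(X_i)\|_\infty$. Select the $r$ that minimizes $r^2+N^{-1}\log|\mathcal N_r|$.
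\item \textbf{Step II}\quad Let $\hat\delta$ minimize $\sum_i\|e_{C_i}-\tilde\delta(X_i)\|_2^2$ over $\tilde\delta$ in the selected set. Take $\hat w_i\propto\gamma_{S_i}\rho_{C_i}\{\hat\delta(X_i)\}$, normalized to sum to one in each group.
\end{itemize}
These are the balancing weights of \citet{GL} with an estimated MPS. Let $w_i^{\rm o}$ be the same weights computed from the true MPS, and put
\[
\Omega_N=\sup_{F,\ \delta\in\D}\ \E\sum_{i=1}^N|\hat w_i-w_i^{\rm o}|.
\]

\begin{theorem}\label{T:upper}
Let $\D$ be any MPS model and let $N\ge2$. The weights $\hat w$ have risk $O(N^{-1/2}+\Omega_N)$, and the following bounds hold.
\begin{enumerate}
\item \textbf{Rates.} If $R_n\le\Lambda n^{-\alpha}$ for all $n\le N$, where $\alpha\in(0,1/2]$, then
\[
A_N+\Omega_N\lesssim N^{-\alpha/(1+2\alpha)}\log^2N,
\]
with a constant that also depends on $\Lambda$ and $\alpha$.
\item \textbf{A single sample size.} Without further assumptions,
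\[
A_N+\Omega_N\lesssim R_N^{1/3}\log N .
\]
\end{enumerate}
\end{theorem}

A class of real functions \textit{shatters} $x_1,\ldots,x_D$ at margin $r$ if there are levels $h_1,\ldots,h_D$ with the following property. For every $\omega\in\{\pm1\}^D$, some member $g$ satisfies $\omega_j\{g(x_j)-h_j\}\ge r$ for all $j$. The supremum of such $D$ is the \textit{fat-shattering dimension} at margin $r$.

\begin{corollary}\label{C:cons}
For a fixed MPS model, the following are equivalent: (a) $R_N\to0$; (b) $A_N\to0$; (c) $\Omega_N\to0$; (d) for every cell $c$, the class $\{\delta_c:\delta\in\D\}$ has finite fat-shattering dimension at every positive margin.
\end{corollary}

\paragraph{Remark}
(i) No convexity, smoothness or sparsity is required of $\D$. In every model that permits root-$N$ estimation by any method, plug-in weights attain $N^{-1/4}\log^2N$. (ii) The quantity $\Omega_N$ bounds the expected difference between the estimated and oracle analyses simultaneously for all bounded features, including those chosen after seeing the outcomes. (iii) The corollary identifies exactly the models to which the impossibility argument of \citet{RR} extends.

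The proof shows that a model which is hard to learn contains many covariate values at which the MPS can be switched independently between two vectors. This step adapts the counting argument of \citet{ABCH}. We then show that such a configuration makes the planned estimand hard as well. That step uses moment matching, following \citet{WY} and \citet{ZBHK}. The difference is that the two MPS values are dictated by the model, so the matching must be done through the covariate masses and the outcomes.

\section{Limits of Outcome-Free Meta-analyses}\label{S:lower}

An investigator may respond to poor balance by changing the target. To allow for this, define $R_N^*$ and $A_N^*$ as before, but take the infimum also over rules for choosing $(\gamma,Q)$ in \eqref{target}. A rule may return any probability vector $\gamma$ and any distribution $Q$ on $\X$. It may depend on the design data and on the true $F$ and $\delta$. It may not depend on the outcomes or their distribution, and all groups share the same target. Thus $R_N^*\le R_N$ and $A_N^*\le A_N$.

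For functions on the cells, orthogonality and the norm $\|\cdot\|$ refer to the uniform distribution. Put $\sigma(s,z)=\I(z=1)-\I(z=2)$.

\paragraph{Sharpness of the rate}
Let $W_1,W_2,\ldots$ be the nonconstant Walsh functions on $\X=[0,1]$. They are orthonormal and take the values $\pm1$. With $a_0=\min(1/2,1-M\kappa)$, let $\D_\alpha$ consist of the scores
\begin{equation}\label{walsh}
\delta_c(x)=\frac{1+a_0H^{-\alpha}\sigma(c)W_k(x)}{M},\qquad H=1,2,\ldots,\quad 2^{H-1}\le k<2^H .
\end{equation}

\begin{theorem}\label{T:rate}
For all $J\ge1$, $K\ge2$ and $\alpha\in(0,1/2]$, the model $\D_\alpha$ satisfies, for all sufficiently large $N$,
\[
R_N\lesssim N^{-\alpha},\qquad A_N\ge A_N^*\gtrsim N^{-\alpha/(1+2\alpha)} .
\]
\end{theorem}

\paragraph{Sharpness of the cube root}
Since $\alpha/(1+2\alpha)\ge\alpha/2$, the loss in the rate exponent is never worse than a square root. At a given sample size the loss can be greater.

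\begin{theorem}\label{T:cube}
Suppose $JK\ge4$. There are constants $\eps_0>0$ and $N_0$ such that, for every $N\ge N_0$ and $\eps\in[N^{-1/56},\eps_0]$, some finite MPS model satisfies
\[
A_N\ge A_N^*\gtrsim\eps,\qquad R_N\lesssim\eps^3,\qquad R_N^*\lesssim N^{-1/14}/\eps .
\]
\end{theorem}

Taking $\eps=N^{-1/56}$ and $\eps=\eps_0$ gives, respectively, the two parts of the next result.

\begin{corollary}
Suppose $JK\ge4$.
\begin{enumerate}
\item No bound $A_N\lesssim R_N^{a}(\log N)^b$ with $a>1/3$ holds uniformly over all $N$ and all MPS models.
\item There is a sequence of MPS models, indexed by $N$, with $R_N^*\lesssim N^{-1/14}$ and $A_N^*\gtrsim1$.
\end{enumerate}
\end{corollary}

\paragraph{The model behind Theorem \ref{T:cube}}
Set
\begin{equation}\label{param}
d=\lceil N^{4/7}\rceil,\qquad B=\lceil128N\eps^2/d\rceil,\qquad \zeta=\eps d^{-1/4}.
\end{equation}
A covariate value $x$ consists of a block label $b\in\{1,\ldots,B\}$ and six signed coordinate vectors $\xi_{kj}\in\mathbb R^d$, for $k=0,1$ and $j=1,2,3$. Each block has its own parameter $(a,t_0,t_1)$, with $a\in\{0,1\}$ and $t_0,t_1\in\{\pm1\}^d$. Within a block, define
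\begin{equation}\label{features}
g_k(x)=\sum_{j=1}^3t_k'\xi_{kj},\qquad
\phi_k(x)=\prod_{j=1}^3t_k'\xi_{kj}=\frac{g_k(x)^3-7g_k(x)}{6}.
\end{equation}
Because $M\ge4$, there are nonzero functions $\tau_0,\tau_1$ on the cells, bounded by one, such that $1,\sigma,\tau_0,\tau_1$ are orthogonal. The MPS is
\begin{equation}\label{decoy}
\delta_c(x)=\frac{1+\eps\,\sigma(c)\phi_a(x)+\zeta\{\tau_0(c)g_0(x)+\tau_1(c)g_1(x)\}}{M}.
\end{equation}
The \textit{active} string $t_a$ is arbitrary. The \textit{decoy} string $t_{1-a}$ must belong to a known list $\mathcal T$ of $\lceil N^{10}e^{3\sqrt d}\rceil$ strings, which is chosen in the proof.

\paragraph{Remark}
The weak terms in \eqref{decoy} give a noisy but unbiased estimate of $\phi_0+\phi_1$, without revealing which string is active. Correcting for this sum removes the confounding, but introduces a bias along the decoy. A planned analysis can remove that bias, because the list is short enough to compare the outcome with every possible decoy. The lower bound shows that outcome-free weights have no comparable remedy. The remaining planned error $\eps^3$ comes from a fraction $O(\eps^2)$ of the population for which the unbiased estimate is unavailable. A freely chosen pseudo-population can omit that fraction.

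\section{Conclusion}\label{S:conc}

Under strict positivity, and with unrestricted covariate and outcome distributions, outcome-free weighting retains a guaranteed share of the accuracy available for a bounded feature in a prescribed pseudo-population. The guarantee turns a rate exponent $\alpha$ into $\alpha/(1+2\alpha)$, and turns a risk at one sample size into its cube root, both up to logarithms. Plug-in weights attain these bounds. No other outcome-free method improves the first exponent over all models, or the second when $JK\ge4$.

Several questions remain. We have not determined the logarithmic factors, or the best exponent at a single sample size when $JK\in\{2,3\}$. The cube-root examples cover planned risks down to order $N^{-3/56}$, and we do not know the exact worst case for smaller risks. Our upper bounds fix the study and group proportions, whereas the lower bounds allow them to be optimized. Finally, Step~I need not be computationally efficient.

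\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Cubes in an MPS model}

Say that $\D$ contains a \textit{cube} of dimension $D$, width $r$ and tolerance $u$ if there are distinct points $x_1,\ldots,x_D$ and vectors $q_j^\pm\in\Delta_\kappa$ such that:
\begin{itemize}
\item $\|q_j^+-q_j^-\|_\infty\ge r$ for every $j$;
\item for every $\omega\in\{\pm1\}^D$, some $\delta^\omega\in\D$ has $\|\delta^\omega(x_j)-q_j^{\omega_j}\|_\infty\le u$ for every $j$.
\end{itemize}
The first lemma is the argument of \citet{ABCH}, keeping track of both values at each point.

\begin{lemma}\label{L:count}
Let $N\ge4$ and $r\ge1/N$. Suppose the members of a finite set $\mathcal N\subset\D$ are pairwise more than $r$ apart in the maximum norm on $n$ given points. Let $D$ be the largest dimension of a cube on these points with width $r/2$ and tolerance $N^{-2}$. Then $\log|\mathcal N|\lesssim(1+D)\log^2(nN)$.
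\end{lemma}

\begin{proof}
Round all values to an $N^{-2}$-net $\mathcal L\subset\Delta_\kappa$ with $|\mathcal L|\le N^{2M}$. Any two rounded functions differ by at least $r/2$ at some point. An \textit{edge} is a point together with an unordered pair of labels in $\mathcal L$ at distance at least $r/2$. There are at most $E=n|\mathcal L|^2$ edges. A family of rounded functions \textit{realizes} a set of edges at distinct points if every choice of one label per edge occurs in the family.

We claim that a subfamily with at least $(3E)^j$ members realizes at least $2^j$ sets. For $j=0$ it realizes the empty set. For $j\ge1$, form at least $(3E)^j/3$ disjoint pairs of members, and assign to each pair an edge that separates it. Some edge is assigned to at least $(3E)^{j-1}$ pairs. Its two labels define two subfamilies, each of which realizes at least $2^{j-1}$ sets. None of these sets uses the point of that edge. A set realized by both subfamilies can be extended by the edge, which gives a further realized set. The total is therefore at least $2^j$.

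Every realized set gives a cube, so at most $(E+1)^D$ sets are realized. Hence $\log|\mathcal N|\le\{1+D\log_2(E+1)\}\log(3E)$.
\end{proof}

\begin{lemma}\label{L:moment}
For every model and $n\ge2$, $R_n\gtrsim n^{-1/2}$. If $\D$ contains a cube of dimension $D$, width $r$ and tolerance $n^{-2}$, then
\[
R_n\gtrsim\frac{r\min(D,\,n/\log n)}{n\log n}.
\]
\end{lemma}

\begin{proof}
For the first bound, apply Le Cam's two-point method to a sign $U$ that is independent of $(X,C)$ and has mean $\pm1/(4\sqrt n)$. For the second bound we may therefore assume that $n$ and $D$ are large. Put $L=\lceil2\log n\rceil$.

\textit{Choice of a cell.} Since $q_c=\rho_c(q)^{-1}/\sum_{c'}\rho_{c'}(q)^{-1}$, the vector $q\in\Delta_\kappa$ is a Lipschitz function of $(\rho_c(q))_c$. So each point of the cube has a cell $c$ with $|\rho_c(q_j^+)-\rho_c(q_j^-)|\gtrsim r$. Set one point $x_0$ aside. After relabeling, we can keep $m$ other points and one cell $c=(s,z)$ such that
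\begin{equation}\label{sep}
\rho_c(q_j^+)-\rho_c(q_j^-)\gtrsim r\qquad(j=1,\ldots,m),
\end{equation}
with $\min(D,n/L)\lesssim m\le n/L$. Freeze the signs at all other points, including $x_0$. We must show $R_n\gtrsim rm/(nL)$. By the first bound, we may assume that $rm/L$ exceeds a large multiple of $\sqrt n$.

\textit{The priors.} For $l=1,\ldots,L$, let
\[
\beta_l=2(-1)^{l+1}\binom{2L}{L+l}\Big/\binom{2L}{L},\qquad \nu(l)=\frac{l^2}{20L},\qquad \varsigma=\sum_{l=1}^Ll^{-2}\in[1,2].
\]
A finite difference of order $2L$ annihilates polynomials of lower degree. Therefore
\begin{equation}\label{beta}
|\beta_l|\le2,\qquad\sum_l\beta_l=1,\qquad\sum_l\beta_l\,\nu(l)^i=0\quad(1\le i<L).
\end{equation}
Independently for $j=1,\ldots,m$, draw a uniform sign $\omega_j$, an independent index $l_j$ with $P(l_j=l)=1/(\varsigma l^2)$, and a sign $y_j$ with
\[
\E(y_j\mid\omega_j,l_j)=\frac{\kappa\,\omega_j\beta_{l_j}}{2q_{jc}^{\omega_j}}\in[-1,1].
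\]
Put $\nu_j=\nu(l_j)$ and $\nu_0=2n$, so that $2n\le\sum_{j=0}^m\nu_j\le3n$. Let $F$ give $x_j$ mass proportional to $\nu_j$, and let the MPS be $\delta^\omega$. Under hypothesis $\pm$, set $U=\pm y_j$ when $(X,C)=(x_j,c)$ with $j\ge1$, and $U=0$ otherwise.

\textit{Separation.} The sum $\Xi=\sum_{j=1}^m\nu_jy_j\eta(q_j^{\omega_j})$ satisfies
\[
\E\,\Xi=\frac{\kappa}{80L\varsigma}\sum_{j=1}^m\{\rho_c(q_j^+)-\rho_c(q_j^-)\}\gtrsim\frac{rm}{L},
\qquad\operatorname{Var}\Xi\lesssim mL\le n .
\]
The estimand $\lambda_z$ equals $\pm\gamma_s\{\Xi+O(1/n)\}$ divided by a positive quantity of order $n$. By Chebyshev's inequality, there is $\Delta\gtrsim rm/(nL)$ such that $\pm\lambda_z\ge\Delta$ with probability at least $0.9$ under hypothesis $\pm$.

\textit{Indistinguishability.} Consider a Poisson sample in which the count at $(x_j,c')$ has mean $\nu_j\delta^\omega_{c'}(x_j)$. Replacing $\delta^\omega(x_j)$ by $q_j^{\omega_j}$ changes its law by $O(1/n)$ in total variation. After this replacement, the data at different points are independent under either prior.

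At $x_j$, $j\ge1$, the two hypotheses differ only on count vectors $\mathbf n$ with $n_c\ge1$. Such a vector, with total count $k$, contributes
\[
\frac{\kappa}{80L\varsigma}\,
\Bigl|\sum_{\omega=\pm1}\omega\,\frac{\operatorname{Mult}(\mathbf n;k,q_j^\omega)}{q_{jc}^\omega}\Bigr|\,
\Bigl|\sum_l\beta_l\,\frac{e^{-\nu(l)}\nu(l)^{k-1}}{k!}\Bigr|
\]
to the total variation distance, where $\operatorname{Mult}$ is the multinomial probability. The first absolute value is zero when $k=1$. For each $k\ge2$, its sum over $\mathbf n$ is at most $2/\kappa$. Expand the exponential, and use \eqref{beta} and $\nu(l)\le L/20$. The distance at $x_j$ is at most
\[
\frac1{40L}\cdot2L\sum_{i\ge L}\frac{(L/10)^i}{i!}\le e^{-L}\le n^{-2}.
\]
The two mixtures are thus at distance $O(1/n)$.

With probability $1-O(1/n)$ the Poisson sample has at least $n$ members. Given the parameters, $n$ members chosen at random are then independent draws from the model. Apply any estimator to them, and use the sign of $\hat\lambda_z$ as a test. If the estimator has maximum risk $R$, each error probability is at most $0.1+R/\Delta+O(1/n)$. Their sum is at least $1-O(1/n)$, so $R\gtrsim\Delta$.
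\end{proof}

\section{Proofs of Theorem \ref{T:upper} and Corollary \ref{C:cons}}

\begin{proof}[Proof of Theorem \ref{T:upper}]
We have $\E[\gamma_S\rho_C\{\delta(X)\}\I(Z=z)U]=\sum_s\gamma_s\E[\eta\{\delta(X)\}\mu_{sz}(X)]$. Hence the oracle estimator is a ratio of bounded sample means and has risk $O(N^{-1/2})$. The risk of $\hat w$ is larger by at most $\Omega_N$. It remains to bound $\Omega_N$. Since $\Omega_N\le2K$, we may assume that $N$ is large.

Condition on the covariates, and regard scores as vectors in $\mathbb R^{NM}$. By maximality, the selected set $\mathcal N_r$ contains some $\bar\delta$ within $r$ of $\delta$ in every coordinate. The least squares property gives
\[
\|\hat\delta-\delta\|_2^2\le\|\bar\delta-\delta\|_2^2+2T\|\hat\delta-\bar\delta\|_2 .
\]
Here $T$ is the largest absolute inner product of the noise $(e_{C_i}-\delta(X_i))_i$ with at most $|\mathcal N_r|$ fixed unit vectors. Hoeffding's inequality gives $\E T^2\lesssim1+\log|\mathcal N_r|$. The conditional mean of $N^{-1}\|\hat\delta-\delta\|_2^2$ is therefore $O\{r^2+N^{-1}(1+\log|\mathcal N_r|)\}$. By Step~I, this bound holds for every $r$ on the grid.

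The unnormalized weights are Lipschitz in the MPS and bounded above and below. Every group has at least $\kappa N/2$ members, except with probability $O(1/N)$. Let $D(r)$ be the largest $D\le N$ for which $\D$ contains a cube of dimension $D$, width $r/2$ and tolerance $N^{-2}$. Lemma~\ref{L:count} now yields
\begin{equation}\label{key}
\Omega_N\lesssim r+\{(1+D(r))/N\}^{1/2}\log N
\end{equation}
for every $r$ on the grid.

\textit{Part 1.} Choose $r$ within a factor two of $N^{-\alpha/(1+2\alpha)}\log^2N$. If this number exceeds one, there is nothing to prove. If $D(r)\ge2$, apply Lemma~\ref{L:moment} at sample size $n=D(r)$ to get $\Lambda D(r)^{-\alpha}\gtrsim r/\log^2N$. In all cases $D(r)\lesssim N^{1/(1+2\alpha)}$, and \eqref{key} gives the claim.

\textit{Part 2.} We may assume that $R_N^{1/3}\log N\le1$. Choose $r$ within a factor two of this number. This is possible because it is $\gtrsim N^{-1/6}\log N$. If $D(r)>N/\log N$, Lemma~\ref{L:moment} gives $R_N\gtrsim r/\log^2N$. That implies $r^2\gtrsim\log N$, which is impossible for large $N$. The lemma therefore gives
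\[
D(r)\lesssim NR_N(\log N)/r\lesssim Nr^2/\log^2N,
\]
and \eqref{key} gives $\Omega_N\lesssim r$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:cons}]
Fix $r$ and let $N$ be large. A cube counted by $D(r)$ gives at least $D(r)/M$ points shattered at margin $r/8$ by one coordinate class. So (d) and \eqref{key} imply (c). Also (c) implies (b), and (b) implies (a).

Suppose (d) fails at margin $r$, and fix a large $N$. For every $n$ there are $2^n$ scores that are pairwise more than $r$ apart on $n$ points. Lemma~\ref{L:count} gives cubes of width $r/2$, tolerance $N^{-2}$ and arbitrarily large dimension. Thus \eqref{sep} holds with $m$ arbitrarily large.

Let $F$ be uniform on these $m$ points. Draw the pairs of signs $(\omega_j,y_j)$ independently, with $\omega_j$ uniform and $\E(y_j\mid\omega_j)=\kappa\omega_j/q_{jc}^{\omega_j}$. Define the two hypotheses as in Lemma~\ref{L:moment}. As $m\to\infty$, with probability tending to one, no point is sampled twice and $\pm\lambda_z\gtrsim r$. Since $\E(y_jq_{jc}^{\omega_j})=0$, the two laws of a sample without ties are at distance $O(1/N)$. Hence $R_N\gtrsim r$, and (a) fails.
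\end{proof}

\section{Two tools for the examples}

\begin{lemma}\label{L:blind}
Consider a prior on distributions in the model such that $\mu_{s2}(x)-\mu_{s1}(x)\ge\Delta>0$ for all $s$ and $x$. Suppose there is an event $\mathcal A$, of probability at least $3/4$ under the prior, such that
\[
\Bigl|\E\Bigl[\I(\mathcal A)\sum_iv_iU_i\Bigr]\Bigr|\le\frac18
\]
for every function $v$ of the design data with $\|v\|_2\le1$. Then $A_N^*\ge\Delta/16$.
\end{lemma}

\begin{proof}
The hypothesis extends to randomized $v$ by conditioning on the randomization. Suppose some weights and target rule have maximum risk $R<\Delta/16$. Put $v_i=w_i\{\I(Z_i=2)-\I(Z_i=1)\}$.

When the outcomes are independent uniform signs, every estimand is zero. Khintchine's inequality then gives $\E\|v\|_2\le2\sqrt3R$. This is a statement about the design data alone, so it holds under the prior. Hence $\mathcal B=\{\|v\|_2\le\Delta\}$ has probability at least $3/4$. Every target has $\lambda_2-\lambda_1\ge\Delta$ under the prior. Thus
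\[
2R\ge\E\Bigl[\I(\mathcal A\cap\mathcal B)\Bigl(\lambda_2-\lambda_1-\sum_iv_iU_i\Bigr)\Bigr]\ge\frac\Delta2-\frac\Delta8,
\]
a contradiction.
\end{proof}

For a class $\mathcal G$ of vector-valued functions, let
\[
\Rad_n(\mathcal G)=\sum_k\ \sup_{x_1,\ldots,x_n}\E\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_i\omega_ig_k(x_i)\Bigr|,
\]
where the $\omega_i$ are independent uniform signs. The next lemma is a version, for general classes, of the moment-matching device of \citet{WS}.

\begin{lemma}\label{L:transfer}
Let $\mathcal G$ be a countable class of maps $\X\to[-1,1]^k$, with $k\le M$. Let $V$ be a known function of one observation, with values in $[-1,1]^k$. Take two independent samples of size $n$. There are $m_1,\ldots,m_n\in[-1,1]^k$, depending only on the first sample and the covariates $X_1,\ldots,X_n$ of the second, such that
\[
\E\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_im_i'g(X_i)-\E\{V'g(X)\}\Bigr|\lesssim n^{-1/2}+\Rad_n(\mathcal G).
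\]
\end{lemma}

\begin{proof}
Choose the $m_i$ to minimize, within $1/n$, the largest difference over $g$ between $n^{-1}\sum_im_i'g(X_i)$ and the first-sample mean of $V'g(X)$. One candidate is $m_i=\E(V\mid X=X_i)$. For this candidate, both averages estimate $\E\{V'g(X)\}$. By symmetrization and contraction \citep[Chapters 4 and 6]{LT}, each has expected uniform error $O\{\Rad_n(\mathcal G)\}$. The triangle inequality completes the proof.
\end{proof}

Both planned estimators below use the identity
\begin{equation}\label{num}
\E[\eta\{\delta(X)\}\mu_c(X)]=\E[\I(C=c)\,U\rho_c\{\delta(X)\}].
\end{equation}
The normalizing constant in \eqref{target} is the case $U=1$, and it is bounded below. It therefore suffices to estimate \eqref{num} and take a clipped ratio. We write $\Pn_j$ for the average over the $j$th part of a split sample.

\section{Proof of Theorem \ref{T:rate}}

\paragraph{The planned estimator}
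Split the sample into three parts of size $n=\lfloor N/3\rfloor$, and put $r_n=n^{-1/2}+\Rad_n(\D_\alpha)$. Let $\hat\delta\in\D_\alpha$ minimize the mean squared error on the first part, within $1/n$. Symmetrization and contraction give $\E\int\|\hat\delta-\delta\|_2^2\,dF\lesssim r_n$.

Condition on $\hat\delta$, and put $V=\I(C=c)U\nabla\rho_c\{\hat\delta(X)\}$. By Taylor's theorem, \eqref{num} equals
\[
\E\{\I(C=c)U\rho_c(\hat\delta)\}+\E\{V'(\delta-\hat\delta)\}+O\Bigl(\int\|\hat\delta-\delta\|_2^2\,dF\Bigr).
\]
Apply Lemma~\ref{L:transfer}, after rescaling $V$, to parts two and three and the class $\D_\alpha-\hat\delta$. The resulting multipliers do not use the cells of part three, and $\E(e_C\mid X)=\delta(X)$. Therefore
\[
\Pn_2\{\I(C=c)U\rho_c(\hat\delta)\}+\Pn_3\{m'(e_C-\hat\delta)\}
\]
estimates \eqref{num} with mean absolute error $O(r_n)$.

Fix $x_1,\ldots,x_n$. By Hoeffding's inequality and a union bound, there is a random variable $T$ with $\E T\lesssim1$ such that $|n^{-1}\sum_i\omega_iW_k(x_i)|\le T\sqrt{H/n}$ for all $H$ and all $k<2^H$. Since $\alpha\le1/2$,
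\[
\sup_H\ H^{-\alpha}\min\{1,T\sqrt{H/n}\}\le(1+T)n^{-\alpha}.
\]
Thus $r_n\lesssim N^{-\alpha}$.

\paragraph{The lower bound}
Take $H=\lceil N^{1/(1+2\alpha)}\rceil$ and $\eps=a_0H^{-\alpha}$, so that $N\eps^2\le H/4$. Let $F$ be uniform, and draw $k$ uniformly from the $2^{H-1}$ indices in \eqref{walsh}. Set
\[
U=\frac{W_k(X)}{2\{1+\eps\sigma(C)W_k(X)\}}\in[-1,1].
\]
Then $\mu_{s2}-\mu_{s1}=\eps/(1-\eps^2)\ge\eps$. Let $\E_0$ refer to independent uniform covariates and cells, and let $\E_k$ average over $k$. For any function $v$ of the design data,
\[
\E\sum_iv_iU_i=\frac12\E_0\sum_iv_ih_i,\qquad
h_i=\E_k\Bigl[W_k(X_i)\prod_{j\ne i}\{1+\eps\sigma(C_j)W_k(X_j)\}\Bigr].
\]
Orthogonality in $X_i$ gives $\sum_i\E_0h_i^2\le N2^{1-H}(1+\eps^2)^N\le N2^{1-H}e^{H/4}\to0$. By the Cauchy--Schwarz inequality, Lemma~\ref{L:blind} applies for large $N$, with $\mathcal A$ the whole sample space. It gives $A_N^*\ge\eps/16$. \qed

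\section{Proof of Theorem \ref{T:cube}}

We use the model \eqref{param}--\eqref{decoy}. Take $\eps_0\le1/8$ sufficiently small and then $N_0$ sufficiently large. The scores then lie in $\Delta_\kappa$, and
\begin{equation}\label{sizes}
Bd\le256N\eps^2,\qquad \frac{2N}{B}\,\eps^2\le\frac d{64},\qquad
\frac{2N}{B}\,\zeta^2\le\frac{\sqrt d}{64},\qquad \frac{\sqrt d}{B}\le\frac12 .
\end{equation}
The functions $\phi_a$ and $\phi_{1-a}$ are always understood block by block.

\subsection{The planned estimators}

This part holds for every list $\mathcal T$ of the stated size. Split the sample into five parts of size $n=\lfloor N/5\rfloor$.

\paragraph{Step 1: unbiased estimates of the indices}
Each $g_k$ is linear in a known vector $\psi_k(x)\in\mathbb R^{Bd}$, which places $\sum_j\xi_{kj}$ in the coordinates of block $b$. Moreover $\E\{\tau_k(C)\mid X\}=\zeta\|\tau_k\|^2g_k(X)$. For $j=1,2,3$, let $\hat g_{kj}$ be the least squares fit of $\tau_k(C)/(\zeta\|\tau_k\|^2)$ on $\psi_k(X)$ in part $j$. Let $G_{kj}$ be its Gram matrix, with pseudo-inverse $G_{kj}^+$, and define
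\begin{align*}
H_{kj}(x,\tilde x)&=\psi_k(x)'G_{kj}^+\psi_k(\tilde x),\\
\Gamma_{kj}&=\{x:\psi_k(x)\in\operatorname{range}G_{kj},\ H_{kj}(x,x)\le1\},\qquad \Gamma=\bigcap_{k,j}\Gamma_{kj}.
\end{align*}
Given the covariates, $\hat g_{kj}$ is unbiased on $\Gamma_{kj}$. Its covariance kernel is at most a constant times $\zeta^{-2}H_{kj}$ in the positive semidefinite order.

Drop the subscripts from $H$, and let $X,\tilde X$ be new draws from $F$. If $X$ is appended to the regression, its leverage is $H(X,X)/\{1+H(X,X)\}$ when $\psi_k(X)$ is in the range of the Gram matrix, and one otherwise. If both points are appended and both lie in $\Gamma_{kj}$, their entry in the hat matrix is
\[
\frac{H(X,\tilde X)}{\{1+H(X,X)\}\{1+H(\tilde X,\tilde X)\}-H(X,\tilde X)^2},
\]
whose denominator lies in $[1,4]$. The trace and the squared Frobenius norm of a hat matrix both equal its rank, which is at most $Bd$. Exchangeability and \eqref{sizes} therefore give
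\begin{equation}\label{lev}
\begin{gathered}
\E F(\Gamma^c)\lesssim\eps^2,\qquad \E\{H(X,X)\I(X\in\Gamma)\}\lesssim\eps^2,\\
\E\{H(X,\tilde X)^2\I(X,\tilde X\in\Gamma)\}\lesssim\eps^2/N .
\end{gathered}
\end{equation}

\paragraph{Step 2: unbiased estimates of the cubic features}
By \eqref{features}, the estimate
\[
\hat\phi_k=(\hat g_{k1}\hat g_{k2}\hat g_{k3}-7\hat g_{k1})/6
\]
is conditionally unbiased for $\phi_k$ on $\Gamma$. The covariance kernel of the triple product is a sum of entrywise products of positive semidefinite kernels. Each factor is either $g_k(x)g_k(\tilde x)$ or the covariance kernel of one $\hat g_{kj}$, and each product has at least one factor of the second kind. By the Schur product theorem, replacing those covariance kernels by their upper bounds can only increase the sum in the semidefinite order. Since $|H_{kj}|\le1$ on $\Gamma\times\Gamma$, the resulting kernel has entries of absolute value
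\[
\lesssim\sum_{j=1}^3\bigl(\zeta^{-2}|H_{kj}|+\zeta^{-6}H_{kj}^2\bigr).
\]
The linear term of $\hat\phi_k$ obeys the same bound.

Let $m_i\in[-1,1]$ be multipliers on part $l\in\{4,5\}$ that depend on parts one to three only through their covariates. Write $\I_\Gamma=\I(X\in\Gamma)$. Summing the diagonal and off-diagonal entries and using \eqref{lev}, we obtain
\begin{equation}\label{var}
\E\bigl[\eps\,\Pn_l\{m\,\I_\Gamma(\hat\phi_k-\phi_k)\}\bigr]^2
\lesssim\eps^2\Bigl(\frac{\eps}{\zeta^2\sqrt N}+\frac{\eps^2}{\zeta^6N}\Bigr)
\lesssim\frac{N^{-1/7}}{\eps^2}.
\end{equation}

\paragraph{Step 3: removing the decoy}
Let $V=\I(C=c)U$. The function $\I_\Gamma\phi_{1-a}$ lies in a known class with at most $(2|\mathcal T|)^B$ members. This class has $\Rad_n\lesssim(B\sqrt d/N)^{1/2}\lesssim N^{-1/7}$. Conditionally on $\Gamma$, apply Lemma~\ref{L:transfer} to this class and to parts four and five, obtaining multipliers $m_i$. Consider
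\begin{equation}\label{est}
\eps\,\Pn_4\{V\I_\Gamma(\hat\phi_0+\hat\phi_1)\}
-\Pn_5\Bigl[m\,\I_\Gamma\Bigl\{\eps(\hat\phi_0+\hat\phi_1)-\frac{\sigma(C)}{\|\sigma\|^2}\Bigr\}\Bigr].
\end{equation}
By \eqref{var}, we may replace each $\hat\phi_k$ by $\phi_k$ at a cost of $O(N^{-1/14}/\eps)$ in mean absolute error. Since $\E\{\sigma(C)\mid X\}=\eps\|\sigma\|^2\phi_a(X)$, the second average then has conditional mean $\eps\,\Pn_5(m\,\I_\Gamma\phi_{1-a})$ and conditional variance $O(1/N)$. Lemma~\ref{L:transfer} compares this mean with $\eps\,\E(V\I_\Gamma\phi_{1-a}\mid\Gamma)$. Hence \eqref{est} estimates $\eps\,\E(V\I_\Gamma\phi_a\mid\Gamma)$ with mean absolute error $O(N^{-1/14}/\eps)$.

\paragraph{Step 4: the two targets}
Because $\phi_a=\pm1$ and $\rho_c$ is Lipschitz, there are known bounded numbers $b_0,b_1$ such that
\begin{equation}\label{affine}
\rho_c\{\delta(x)\}=b_0+b_1\eps\phi_a(x)+O(\zeta).
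\end{equation}
Estimate \eqref{num} by $b_0\Pn_4V$ plus $b_1$ times \eqref{est}. The omitted contribution from $\Gamma^c$ has mean $O(\eps^3)$ by \eqref{lev}. Since $\eps\ge N^{-1/56}$,
\[
R_N\lesssim\eps^3+N^{-1/14}/\eps\lesssim\eps^3 .
\]

For the free target, keep $\gamma$ and take $dQ\propto\I_\Gamma\,\eta(\delta)\,dF$, with $Q=F$ if $F(\Gamma)=0$. Replace $\Pn_4V$ by $\Pn_4(V\I_\Gamma)$. Nothing is now omitted. To conclude that $R_N^*\lesssim N^{-1/14}/\eps$, it suffices to show that $F(\Gamma)\ge1/2$ except with probability $O(d/N)$.

Fix $(k,j)$. Let $F_b$ be the mass of block $b$, let $n_b$ be its count in part $j$, and let $\pi_b$ be the fraction of its mass outside $\Gamma_{kj}$. Given the counts, the $\pi_b$ are independent. The leverage argument of Step~1, applied within a block, shows that their conditional means are at most $2d/(n_b+1)$. Since $\E(n_b+1)^{-1}\le1/(nF_b)$, the expected conditional variance of $\sum_bF_b\pi_b$ is at most $2d/n$.

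Except with probability $Be^{-d/8}$, every block with $nF_b\ge d$ has $n_b\ge nF_b/2$. The conditional mean of $\sum_bF_b\pi_b$ is then at most $4Bd/n\le1/24$, for small $\eps_0$. Chebyshev's inequality gives $P\{F(\Gamma_{kj}^c)>1/12\}\lesssim d/N$. A union bound over the six sets completes the argument.

\subsection{The lower bound}

We verify the conditions of Lemma~\ref{L:blind} with $F$ uniform. We first use an \textit{ideal prior}, under which $(a,t_0,t_1)$ is uniform and independent across blocks. Step~4 moves the decoys into a list. The overlap calculation is of the kind used for spiked tensors \citep{MRZ}, and the list is obtained by soft covering \citep{Wyner}.

\paragraph{Step 1: latent types and outcomes}
Give each participant an independent latent type, and draw the cell as follows. With probability $1/2$ the type is \textit{main}, and the cell has density $1+2\eps\sigma\phi_a$ relative to the uniform distribution. Each of six \textit{auxiliary} types $(k,j)$ has probability $1/12$ and gives the cell density $1+12\zeta\tau_k\,t_k'\xi_{kj}$. The mixture is exactly \eqref{decoy}. Define
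\[
f(x,c)=\phi_a-\phi_{1-a}-\eps\sigma\phi_0\phi_1
=(\phi_a-\phi_{1-a})(1+\eps\sigma\phi_a)-\eps\sigma .
\]
Set $U=f/\{3(1+2\eps\sigma\phi_a)\}$ for the main type and $U=0$ otherwise. Then $|U|\le1$, and
\[
\mu_c=\frac{f}{6M\delta_c}
=\frac16\Bigl\{\phi_a-\phi_{1-a}-\frac{\eps\sigma(c)}{1+\eps\sigma(c)\phi_a}\Bigr\}+O(\zeta).
\]
For large $N$, it follows that $\mu_{s2}-\mu_{s1}\ge\eps/6$ everywhere. We call the design data together with the types the \textit{augmented data}.

\paragraph{Step 2: the posterior in one block}
Let $\mathcal A_0$ be the event that every block has at most $2N/B$ participants. By the Chernoff bound, $P(\mathcal A_0)\ge0.99$ for large $N$. Condition on block labels satisfying $\mathcal A_0$, on all types, and on the covariates of the auxiliary participants. The blocks are then independent. Fix one block, with main observations $O_i=(X_i,C_i)$ for $i=1,\ldots,m$. Let $\mathcal W$ denote the cells of its auxiliary participants.

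Let $P_0$ be the reference law under which $\mathcal W$ has its actual marginal distribution, and the $O_i$ are uniform and independent of each other and of $\mathcal W$. Write $\E^{\mathcal W}$ for averaging the block parameter over its posterior given $\mathcal W$ alone. Put
\[
\bar L=\E^{\mathcal W}\prod_{i=1}^m(1+2\eps\sigma\phi_a)(O_i),\qquad
h_i=\E^{\mathcal W}\Bigl[f(O_i)\prod_{j\ne i}(1+2\eps\sigma\phi_a)(O_j)\Bigr].
\]
The data in the block have density $\bar L$ relative to $P_0$. The posterior mean of $U_i$ given the augmented data is $h_i/(3\bar L)$.

Draw $(a,t_0,t_1)$ and $(\tilde a,\tilde t_0,\tilde t_1)$ independently from the posterior given $\mathcal W$. Put $\chi_k=t_k'\tilde t_k/d$ and $\chi=\max(|\chi_0|,|\chi_1|)$. Each auxiliary observation involves one coordinate of one string and does not involve $a$. So $a$ and $\tilde a$ are uniform and independent of each other and of the strings. Also, after averaging over $\mathcal W$, the signs $t_{kl}\tilde t_{kl}$ are independent.

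Suppose that $n_{kl}$ auxiliary observations involve the coordinate $t_{kl}$. Each has Kullback--Leibler divergence at most $(12\zeta)^2$ from the uniform law, so the mutual information between $t_{kl}$ and $\mathcal W$ is at most $144\zeta^2n_{kl}$. Pinsker's inequality gives
\[
0\le\E(t_{kl}\tilde t_{kl})=\E\{\E(t_{kl}\mid\mathcal W)^2\}\le288\zeta^2n_{kl}.
\]
By \eqref{sizes}, $0\le\E\chi_k\le5/\sqrt d$. Hoeffding's inequality gives $P(|\chi_k-\E\chi_k|>y)\le2e^{-dy^2/2}$. Consequently,
\begin{equation}\label{overlap}
\E\bigl(\chi^je^{d\chi^2/16}\bigr)\lesssim d^{-j/2}\qquad(j=3,6).
\end{equation}

Under a uniform observation $O$, the two parameter draws satisfy
\begin{align*}
\E_O\{(1+2\eps\sigma\phi_a)(1+2\eps\sigma\tilde\phi_{\tilde a})\}&=1+u,\qquad u=4\eps^2\|\sigma\|^2\I(a=\tilde a)\chi_a^3,\\
\E_O(f\tilde f)&=(2a-1)(2\tilde a-1)(\chi_0^3+\chi_1^3)+\eps^2\|\sigma\|^2\chi_0^3\chi_1^3 .
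\end{align*}
For $0\le j\le m$, \eqref{sizes} gives $|(1+u)^j-1|\le d\chi^3e^{d\chi^2/16}$. The first term of $\E_O(f\tilde f)$ has mean zero over $(a,\tilde a)$, and $|\E_O(f\tilde f)|\le3\chi^3$. Therefore \eqref{overlap} yields
\begin{align}
\E_0(\bar L-1)^2&=\E(1+u)^m-1\lesssim d^{-1/2},\label{second1}\\
\E_0h_i^2&=\E\{\E_O(f\tilde f)(1+u)^{m-1}\}\notag\\
&\le\E\chi^6+3d\,\E(\chi^6e^{d\chi^2/16})\lesssim d^{-2}.\label{second2}
\end{align}

\paragraph{Step 3: combining the blocks}
For $\ell\le1/2$, Chebyshev's inequality and \eqref{second1} give
\[
P(\bar L<\ell)\le\ell\,P_0(\bar L<1/2)\lesssim\ell d^{-1/2}.
\]
Take $\ell$ to be a sufficiently small constant multiple of $\sqrt d/B$. Let $\mathcal A$ be the event that $\mathcal A_0$ holds and $\bar L\ge\ell$ in every block. Then $P(\mathcal A)\ge0.9$.

Let $\bar U\in\mathbb R^N$ be the posterior mean of the outcome vector given the augmented data. Its auxiliary entries are zero. For a main entry, \eqref{second2} gives
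\[
\E\{\bar U_i^2\I(\bar L\ge\ell)\}=\E_0\Bigl\{\frac{h_i^2}{9\bar L}\I(\bar L\ge\ell)\Bigr\}\lesssim\frac1{\ell d^2}.
\]
Summing over participants and removing the conditioning,
\[
\E\{\|\bar U\|_2^2\I(\mathcal A)\}\lesssim\frac{NB}{d^{5/2}}\lesssim\frac{N^2\eps^2}{d^{7/2}}\le\eps^2 .
\]
Hence, for small $\eps_0$, the ideal prior satisfies
\begin{equation}\label{ideal}
\Bigl|\E\Bigl[\I(\mathcal A)\sum_iv_iU_i\Bigr]\Bigr|\le\frac1{16}
\end{equation}
for every function $v$ of the design data with $\|v\|_2\le1$.

\paragraph{Step 4: choosing the list}
Draw the entries of $\mathcal T$ independently and uniformly from $\{\pm1\}^d$. The \textit{list prior} differs from the ideal prior only in drawing each decoy uniformly from this list. It is supported on the model.

Fix a participant $i$. Condition on covariates satisfying $\mathcal A_0$, on all types, and on the label $a$ and the active string in every block. These variables have the same distribution under both priors. A decoy $t$ affects the augmented data and $U_i$ only through at most $2N/B$ auxiliary cells and, in the block of participant $i$, the sign $\phi_{1-a}(X_i)$. Let $p_t$ be the density of these variables relative to the uniform law. By \eqref{sizes},
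\[
\int p_t^2\le2(1+144\zeta^2)^{2N/B}\le2e^{3\sqrt d}.
\]
The variance formula for an average of independent terms gives
\[
\E_{\mathcal T}\int\Bigl|\frac1{|\mathcal T|}\sum_{t\in\mathcal T}p_t-\E_tp_t\Bigr|
\le\bigl(2e^{3\sqrt d}/|\mathcal T|\bigr)^{1/2}\le2N^{-5}.
\]
Given the list, the blocks are independent, so their total variation distances add up to a bound for the whole sample. Now sum over $i$. There is a fixed list for which the distances between the two laws of (augmented data, $U_i$), restricted to $\mathcal A_0$, sum to at most $2N^{-3}$.

For this list, keep $\mathcal A$ as the same function of the augmented data. Under the list prior and for large $N$, it has probability at least $3/4$, and \eqref{ideal} holds with $1/8$ in place of $1/16$. Lemma~\ref{L:blind} with $\Delta=\eps/6$ gives $A_N^*\ge\eps/96$. \qed

\end{document}
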